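# Nearly optimal stability of signal recovery from unordered frame coefficients with many erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Lv and Sun proved that suitable random frames of $N$ vectors in $\mathbb R^n$ allow stable recovery of every signal from any $k\ge 2n-1$ unordered frame coefficients. We estimate the best stability constant over all Parseval frames (repeated vectors allowed) and all recovery maps. Let $n\ge3$, $\rho=N/k\ge2$ and $r=k-2n+2\ge1$. If $r\ge n\log(n\rho)$, the best constant is $n\rho^{5/2}$ up to a factor $O(\log(n\rho))$. If $\rho\ge n^\theta$ for a fixed $\theta>0$, it is $\rho^{\Theta(k/r)}$ for every $k\ge2n-1$, and hence $\rho^{\Theta(n)}$ for $k=2n-1$ and $k=2n$. The lower bounds hold for every frame, with no genericity assumption. The upper bounds come from a quantitative form of the theorem of Han, Lv and Sun for Gaussian entries.

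*MSC:* 42C15, 60B20, 05D05

*Keywords:* Self-located robust frames; Erasure recovery; Unlabeled sensing; Condition number

## 1. Introduction

The redundancy of a frame protects a signal against the loss of coefficients in transmission. It can also protect against the loss of the labels that say which coefficient is which. This paper studies how much noise must be amplified when both losses occur. We begin with some notation.

A sequence $\Phi=\{\varphi_a\}_{1\le a\le N}$ is a frame for $\mathbb R^n$ if it spans $\mathbb R^n$. Its analysis operator is $Tf=(\langle f,\varphi_a\rangle)_{1\le a\le N}$, and $\Phi$ is Parseval if $T$ is an isometry. Let $I_{N,k}$ be the set of sequences of $k$ distinct elements of $\{1,\dots,N\}$. For $I=(i_1,\dots,i_k)\in I_{N,k}$, put $T_If=(\langle f,\varphi_{i_l}\rangle)_{1\le l\le k}$. Thus $k$ coefficients arrive and $m=N-k$ are erased.

For erasures at known positions, the conditioning of recovery was studied by Fickus and Mixon [7] and by Wang [13]. Han and Sun [9] treated erasures at unknown positions. Han, Lv and Sun [8] allowed erasures and an unknown order together.

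**Definition 1.1.** (See [8].) A frame is *self-located robust* with respect to $m$-erasures if $T_If=T_Jg$ with $I,J\in I_{N,N-m}$ implies $f=g$.

They showed that this requires $k\ge2n-1$, and that random frames attain the bound.

**Proposition 1.2.** (See [8, Theorem 3.6].) *Let the entries of $\varphi_1,\dots,\varphi_N$ be independent continuous random variables. If $k\ge2n$, the frame is almost surely self-located robust with respect to $(N-k)$-erasures. The same holds for $k\ge2n-1$ if the first entry of each vector is replaced by $1$.*

They also proved that every self-located robust frame gives stable recovery [8, Theorem 3.1]. The constant there involves the least nonzero singular values of a large family of matrices, and its size is not estimated.

The threshold $2n$ was found independently by Unnikrishnan, Haghighatshoar and Vetterli [12] under the name unlabeled sensing. It was extended to other transformations in [5,11]. The stability results of [11,12] are local. Over finite fields the corresponding quantity is the size of the alphabet. Con [3] attained the threshold $2n-1$ over large fields. Zhang, Sun, Zhang and Ge [14] obtained polynomial alphabets at a linear distance from the threshold, together with a polynomial lower bound.

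We ask how stable a self-located robust frame can be.

**Definition 1.3.** For a frame $\Phi$, set
$$
\lambda_k(\Phi)=\inf_{f\ne g,\ I,J\in I_{N,k}}\frac{\|T_If-T_Jg\|}{\|f-g\|},\qquad \kappa_k(\Phi)=\frac{\|T\|}{\lambda_k(\Phi)}.
$$
Let $\kappa^*=\kappa^*(n,N,k)$ be the infimum of $\kappa_k(\Phi)$ over all frames of $N$ vectors in $\mathbb R^n$.

Up to a factor $2$, $\kappa^*$ is the least noise amplification achievable with any Parseval frame and any recovery map (Proposition 2.1). Unlike [8], we allow repeated vectors. This only strengthens the lower bounds, and the upper bounds use repetitions only in Section 3.2.

Throughout the paper, $n\ge3$, $N\ge k\ge2n-1$, and
$$
\rho=N/k,\qquad r=k-2n+2\ge1 .
$$
Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

Our main result, Theorem 3.1, assumes $\rho\ge2$. It gives
$$
c\,n\rho^{5/2}\le\kappa^*\le C\,n\rho^{5/2}\log(n\rho)\qquad\text{if } r\ge n\log(n\rho),
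$$
and, for each fixed $\theta>0$,
$$
c_\theta\frac kr\log\rho\le\log\kappa^*\le C_\theta\frac kr\log\rho\qquad\text{if }\rho\ge n^\theta .
$$
For arbitrary $\rho\ge2$, it determines $\log\kappa^*$ within a factor $O(\log^2n)$. We do not find the exact constant in the exponent, and we claim no matching bounds when $\rho<2$.

The proofs use several known ideas. Summing the equations along a cycle comes from [12]. Erdős and Sárközy [6] used sunflowers to find disjoint sets with equal sums. Histogram counting appears in the lower bound of [14]. A Gaussian computation on cycles close to Lemma 3.3 is used by Lufkin, Wu and Xu [10].

Section 2 proves two lower bounds that hold for all frames. Section 3 states the main theorem, gives a quantitative form of Proposition 1.2, and combines these results.

## 2. Lower bounds for self-located robust frames

In this section we relate $\kappa_k$ to recovery from noisy data and then bound it from below.

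**Proposition 2.1.** *Let $\Phi$ be a frame and write $\lambda_k=\lambda_k(\Phi)$.*

(i). *$\Phi$ is self-located robust with respect to $m$-erasures if and only if $\lambda_k>0$.*

(ii). *Let $\lambda_k>0$ and $y=T_If+\varepsilon$. If $(J,g)$ minimizes $\|T_Jg-y\|$, then $\|g-f\|\le2\|\varepsilon\|/\lambda_k$.*

(iii). *If a map $\mathcal R$ satisfies $\|\mathcal R(T_If+\varepsilon)-f\|\le L\|\varepsilon\|$ for all $f,I,\varepsilon$, then $L\ge1/\lambda_k$.*

(iv). *We have $\kappa_k(\Phi)\ge\sqrt\rho$. Moreover, $\kappa^*$ is unchanged if only Parseval frames are admitted.*

**Proof.** (i). Self-located robustness says that the linear map $(f,g)\mapsto f-g$ vanishes on the kernel of each map $(f,g)\mapsto T_If-T_Jg$. It then factors through each of these finitely many maps, so $\lambda_k>0$. The converse is clear.

(ii). We have $\|T_Jg-y\|\le\|\varepsilon\|$, so $\|T_Jg-T_If\|\le2\|\varepsilon\|$.

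(iii). Apply $\mathcal R$ to the midpoint of $T_If$ and $T_Jg$. This gives $\|f-g\|\le L\|T_If-T_Jg\|$.

(iv). For the first claim, take $g=0$ and let $I$ index the $k$ coefficients of $f$ of least modulus. For the second, normalize $\|T\|=1$. Then $(T^*T)^{-1/2}$ does not decrease norms. Applying it to $\Phi$ gives a Parseval frame whose $\lambda_k$ is no smaller. □

The recovery map in (ii) is the one analyzed in [8, Theorem 3.1].

A *pattern* is a set $G$ of pairs $(a,b)\in\{1,\dots,N\}^2$ with distinct first entries and distinct second entries. Viewed as a directed graph, it is a disjoint union of paths and cycles, where a loop $(a,a)$ is a cycle of length one. Its *residual* is
$$
R_G(f,g)=\big(\langle f,\varphi_a\rangle-\langle g,\varphi_b\rangle\big)_{(a,b)\in G}.
$$
Thus $\lambda_k$ is the infimum of $\|R_G(f,g)\|/\|f-g\|$ over $f\ne g$ and patterns of size $k$.

With $h=f-g$, the residual on the edge $(a,b)$ equals
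$$
\langle f,\varphi_a-\varphi_b\rangle+\langle h,\varphi_b\rangle. \tag{2.1}
$$
Hence the residuals along a cycle with vertex set $B$ add up to $\sum_{b\in B}\langle h,\varphi_b\rangle$.

We also use the following bound. If $\xi$ is standard Gaussian in $\mathbb R^j$ and $A$ is invertible, then
$$
P(\|A\xi-v\|\le t)\le\frac{(t\sqrt{e/j})^j}{|\det A|},\qquad v\in\mathbb R^j,\ t>0. \tag{2.2}
$$
Indeed, the density of $\xi$ is at most $(2\pi)^{-j/2}$, and the unit ball has volume at most $(2\pi e/j)^{j/2}$.

### 2.1. A bound in terms of the erasure rate

The first bound holds however large $k$ is.

**Theorem 2.2.** *If $\rho\ge2$, every frame satisfies $\kappa_k(\Phi)\ge c\,n\rho^{5/2}$.*

For large $\rho$, we find a subspace on which the frame vectors do not cluster. Two independent Gaussian signals in that subspace then have many nearly equal coefficients.

Put $c_1=1/432$. Given $\delta>0$, let $K(\psi)=\min\{1,\delta/\|\psi\|\}$, with $K(0)=1$.

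**Lemma 2.3.** *Let $H\subset\mathbb R^n$ be a subspace with $\dim H\ge2n/3$, and let $f$ be standard Gaussian in $H$. For $\psi,v\in H$ and $x\in\mathbb R$,*
$$
P(|\langle f,\psi\rangle|\le\delta)\ge\tfrac23K(\psi),\qquad P(|\langle f,\psi\rangle-x|\le\delta)\le K(\psi),
$$
*and*
$$
P\big(|\langle f,\psi\rangle-x|\le\delta,\ \|f-v\|<c_1\sqrt n\big)\le3c_1K(\psi).
$$

**Proof.** The first two are elementary estimates for one Gaussian variable. For the third, take a subspace of $H$ orthogonal to $\psi$ and of dimension $j=\dim H-1\ge n/3$. The projection of $f$ onto it is independent of $\langle f,\psi\rangle$. By (2.2), this projection lies in a given ball of radius $c_1\sqrt n$ with probability at most $(c_1\sqrt{3e})^j\le3c_1$. □

**Proof of Theorem 2.2.** Normalize $\|T\|=1$. We distinguish two ranges of $\rho$.

(i). $2\le\rho\le2400$.

It suffices to show $\kappa_k\ge cn$. By Proposition 2.1(iv) we may assume $n\ge6$. Divide $[-2/\sqrt N,2/\sqrt N]$ into $\nu=\lfloor(n-1)/5\rfloor$ equal intervals. For $\|f\|\le1$, let $u_i(f)$ count the coefficients of $f$ in the $i$-th interval. Then $\sum_iu_i(f)\ge3N/4$.

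The integer vector $(\lfloor4\nu u_i(f)/N\rfloor)_i$ takes at most $\binom{5\nu}{\nu}<2^n$ values. By a volume argument, the unit ball contains $2^n$ points with mutual distances at least $1/2$. Two of them, $f$ and $g$, have the same vector, and so
$$
\sum_i\min\{u_i(f),u_i(g)\}\ge 3N/4-N/4\ge k .
$$
Matching coefficients within intervals gives $\lambda_k\le8\sqrt k/(\nu\sqrt N)\le8/\nu$.

(ii). $\rho>2400$.

Put
$$
t_0=\sqrt{2n/N},\qquad \delta=\frac{2\cdot10^5\,t_0}{n\rho^2}.
$$
We claim that there are $f,g$ with $\|f-g\|\ge c_1\sqrt n$ and a pattern of size $k$ whose residual entries all have modulus at most $\delta$. This gives $\lambda_k\le\delta\sqrt k/(c_1\sqrt n)\le C/(n\rho^{5/2})$, as required. Suppose that the claim is false.

*Step 1: choice of a subspace.* Let $P_H$ be the orthogonal projection onto $H$, and put $V(H)=\sum_aK(P_H\varphi_a)$. If $\|f\|\ge c_1\sqrt n$, our assumption with $g=0$ shows that fewer than $k$ coefficients of $f$ have modulus at most $\delta$. Taking expectations and using Lemma 2.3, we get $(\frac23-3c_1)V(H)\le k$ whenever $\dim H\ge 2n/3$. Hence
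$$
V(H)\le2k\qquad\text{if }\dim H\ge2n/3. \tag{2.3}
$$

Start from $H=\mathbb R^n$. Replace $H$ by $H\cap\varphi_b^\perp$, where $b$ maximizes the new value of $V$, and do this $\lfloor n/3\rfloor\ge n/5$ times. By (2.3), some step increases $V$ by at most $10k/n$. Fix the subspace $H$ at the start of that step, and write $\psi_a=P_H\varphi_a$.

The projection of $\varphi_a$ onto $H\cap\varphi_b^\perp$ has norm at most $\min\{\|\psi_a\|,\|\psi_a-\psi_b\|\}$. Therefore
$$
\sum_a\big(K(\psi_a-\psi_b)-K(\psi_a)\big)_+\le\frac{10k}n\qquad\text{for every }b. \tag{2.4}
$$

*Step 2: the histogram of a random signal.* For each $j\ge0$ with $t_j:=2^{-j}t_0>\delta$, set
$$
S_j=\{a:\ t_j/2<\|\psi_a\|\le t_j\},\qquad N_j=|S_j|,\qquad L_j=\frac{10k}n+\frac{2N_j\delta}{t_j}.
$$
Since $\sum_a\|\psi_a\|^2\le n$, at least $N/2$ indices have $\|\psi_a\|\le t_0$. By (2.3), at most $2k$ have $\|\psi_a\|\le\delta$. Hence $\sum_jN_j\ge N/4$.

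At most $4t_j/\delta$ of the intervals $[i\delta,(i+1)\delta)$ meet $[-t_j,t_j]$. For each of these, let $u_{j,i}(f)$ count the $a\in S_j$ with $\langle f,\psi_a\rangle$ in that interval. For standard Gaussian $f\in H$, Lemma 2.3 and (2.4) give
$$
\mathbb E\sum_iu_{j,i}\ge\frac23N_j,\qquad 
\mathbb E\sum_iu_{j,i}^2\le\sum_{a,b\in S_j}K(\psi_a-\psi_b)\le N_jL_j .
$$
Put $\tilde u_{j,i}=\min\{u_{j,i},L_j\}$. Since $\min\{u,L\}\ge u-u^2/(4L)$, we get $\mathbb E\sum_i\tilde u_{j,i}\ge N_j/3$.

*Step 3: two independent signals.* Let $g$ be an independent copy of $f$, and set
$$
X_j=\frac1{L_j}\sum_i\tilde u_{j,i}(f)\,\tilde u_{j,i}(g),\qquad W_j=\frac{N_j^2\delta}{t_jL_j}.
$$
By independence and the Cauchy–Schwarz inequality, $\mathbb EX_j\ge W_j/36$.

Let $\mathcal B$ be the event $\|f-g\|<c_1\sqrt n$. Conditioning on $g$ and using Lemma 2.3, we have
$$
\mathbb E(X_j1_{\mathcal B})\le\frac1{L_j}\sum_{a,b\in S_j}P\big(|\langle f,\psi_a\rangle-\langle g,\psi_b\rangle|\le\delta,\ \mathcal B\big)\le6c_1W_j=\frac{W_j}{72}.
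$$

Matching indices within each class $S_j$ and each interval gives a pattern of size
$$
\sum_{j,i}\min\{u_{j,i}(f),u_{j,i}(g)\}\ge\sum_jX_j ,
$$
whose residual entries have modulus at most $\delta$. By our assumption, $\sum_jX_j<k$ outside $\mathcal B$. Consequently,
$$
\sum_jW_j\le72k. \tag{2.5}
$$

On the other hand, each $j$ satisfies $W_j\ge N_j/4$ or $W_j\ge N_j^2\delta n/(20kt_j)$. The classes satisfying one of these two inequalities contain at least $N/8$ indices in total.

In the first case, $\sum_jW_j\ge N/32>72k$. In the second, the Cauchy–Schwarz inequality and $\sum_jt_j\le2t_0$ give
$$
\sum_jW_j\ge\frac{\delta n}{20k}\cdot\frac{(N/8)^2}{2t_0}=\frac{2\cdot10^5}{2560}\,k>72k .
$$
Both cases contradict (2.5). □

### 2.2. A bound near the threshold

A stronger obstruction appears when $r$ is small compared with $n$ and $m$.

**Theorem 2.4.** *There is an absolute constant $c_0>0$ with the following property. If $m\ge1$ and $s$ is an integer with $1\le s\le(n-1)/(2r)$, then every frame satisfies*
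$$
\kappa_k(\Phi)\ge\left(\frac{c_0\,m}{rs\log(2s)}\right)^{s/2}.
$$

The proof needs two auxiliary results. A *sunflower* is a family of distinct sets whose pairwise intersections are all equal to one set, called the core. Removing the core from the members leaves the *petals*. The following bound refines that of Alweiss, Lovett, Wu and Zhang [1]. Its case $s=1$ is trivial.

**Proposition 2.5.** (See [2].) *There is an absolute constant $C_0\ge4$ such that, for $p\ge2$ and $s\ge1$, every family of at least $(C_0p\log(2s))^s$ distinct $s$-element sets contains a sunflower with $p$ members.*

The next lemma takes the place of a genericity assumption.

**Lemma 2.6.** *Let $m\ge1$ and $\lambda_k(\Phi)>0$. Let $E$ index a basis contained in $\Phi$, and let $F=\{1,\dots,N\}\setminus E$. For every $U\subset F$ with $|U|\le n-1$, the vectors indexed by $U$ have rank at least $|U|-(r-1)$.*

**Proof.** Suppose that $h\ne0$ is orthogonal to $k-n+1$ vectors indexed by $F$. Take loops at these indices and a path through $E$. This is a pattern of size $k$. The $n-1$ differences along the path are linearly independent, so some $f$ makes (2.1) vanish on every edge. This contradicts $\lambda_k>0$.

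Thus a linear hyperplane contains at most $k-n$ of the vectors indexed by $F$. Since $|F|=k-n+m$, these vectors span $\mathbb R^n$.

If $U$ has rank $d$, we can therefore add $n-1-d$ indices from $F$ to obtain a set spanning a hyperplane. Hence $|U|+n-1-d\le k-n$, that is, $|U|-d\le r-1$. □

**Proof of Theorem 2.4.** Assume $\|T\|=1$ and $\lambda_k>0$. Put
$$
A=\frac{m}{4C_0rs\log(2s)}.
$$
We show that $\kappa_k\ge(A/512)^{s/2}$. Since $\kappa_k\ge1$, we may assume $A\ge1$. In particular, $m\ge2rs$.

Let $E$ and $F$ be as in Lemma 2.6. Choose $F_0\subset F$ with $|F_0|=n-2$, and a two-dimensional subspace $H$ orthogonal to the vectors indexed by $F_0$. We have $|F\setminus F_0|=m+r$ and $\sum_a\|P_H\varphi_a\|^2\le2$. So there is $S\subset F\setminus F_0$ with $|S|\ge m/2$ and $\|P_H\varphi_a\|\le2/\sqrt m$ for $a\in S$.

To each $s$-element set $B\subset S$ assign the point $\sum_{a\in B}P_H\varphi_a$. These points lie in a square of side $4s/\sqrt m$. Divide it into $Q^2$ equal squares, where $Q=\lfloor A^{s/2}\rfloor$. The number of sets is at least
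$$
(m/(2s))^s=A^s\big(2C_0r\log(2s)\big)^s .
$$
By Proposition 2.5, the sets assigned to some small square contain a sunflower with $2r$ members.

Its petals are nonempty and disjoint. The core cancels in differences, so the projected sums of any two petals differ by at most
$$
\eta=\frac{4\sqrt2\,s}{Q\sqrt m}.
$$
Choose a unit vector $h\in H$ orthogonal to the sum over one petal. Then
$$
\Big|\sum_{a\in B}\langle h,\varphi_a\rangle\Big|\le\eta\qquad\text{for every petal }B. \tag{2.6}
$$

The union of the petals has at most $2rs\le n-1$ elements. By Lemma 2.6, a maximal linearly independent subset omits at most $r-1$ of them. Hence there are $r+1$ petals whose union $U$ indexes linearly independent vectors.

Let $D$ be the span of the differences $\varphi_a-\varphi_b$, where $a$ and $b$ lie in the same chosen petal. Then $\dim D=|U|-r-1$. Choose $E'\subset E$ whose vectors form a basis of $\mathbb R^n/D$, so that $|E'|=n-|U|+r+1$.

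Form a pattern from the loops at $F_0$, one cycle through each chosen petal, and a path through $E'$. Its size is
$$
(n-2)+|U|+(n-|U|+r)=k .
$$

Mark one edge in each petal cycle. The differences along the unmarked petal edges and along the path are linearly independent. So we can choose $f$ such that (2.1) vanishes on all these edges. It also vanishes on the loops at $F_0$.

On a marked edge, the residual then equals the sum in (2.6). With $g=f-h$, we obtain
$$
\lambda_k\le\sqrt{r+1}\,\eta\le\frac{8\sqrt s}{Q}\sqrt{\frac{rs}m}\le16\sqrt s\,A^{-s/2}\le(512/A)^{s/2}. \qquad\square
$$

## 3. Nearly optimal recovery from unordered partial frame coefficients

This section gives upper bounds to compare with those of Section 2. Together they yield the main theorem.

**Theorem 3.1.** *Let $n\ge3$, $k\ge2n-1$ and $N\ge2k$. Put $\rho=N/k$ and $r=k-2n+2$.*

(i). *We have*
$$
c\,n\rho^{5/2}\le\kappa^*\le C\,n\rho^{5/2}\log(n\rho)\,(n\rho)^{Cn/r}.
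$$
*The last factor is bounded by an absolute constant when $r\ge n\log(n\rho)$.*

(ii). *We have*
$$
c\,\frac kr\,\frac{\log\rho}{\log n}\le\log\kappa^*\le C\,\frac kr\log(n\rho).
$$

(iii). *For each $\theta>0$ there are $c_\theta,C_\theta>0$, depending only on $\theta$, such that $\rho\ge n^\theta$ implies*
$$
\rho^{\,c_\theta k/r}\le\kappa^*\le\rho^{\,C_\theta k/r}.
$$

We first treat Gaussian frames, and then improve them for large $k$ by repeating vectors.

### 3.1. Randomly generated self-located robust frames

The following quantitative form of Proposition 1.2 holds for any number of erasures, including none.

**Theorem 3.2.** *Let $n\ge3$ and $N\ge k\ge2n-1$. Let the entries of $\varphi_1,\dots,\varphi_N$ be independent standard Gaussian variables, except that the first entry of each vector is $1$ when $k=2n-1$. With probability at least $1-2^{-k}-e^{-N/2}$,*
$$
\kappa_k(\Phi)\le\sqrt\rho\,(Ck\rho^2)^{1+Cn/r}.
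$$

We need two small ball estimates.

**Lemma 3.3.** *Let $\varphi_1,\dots,\varphi_N$ be independent standard Gaussian vectors. Let $G$ be a pattern of size $k$ with $z$ cycles, of which $q$ have length at least two. If $\|f-g\|=1$, $\|f+g\|=t$ and $0<\delta\le1$, then*
$$
P\big(\|R_G(f,g)\|\le2\delta\sqrt k\big)\le\frac{C^k\delta^k}{(1+t)^{k-z}\,\max\{\delta,\min\{1,t\}\}^{q}}.
$$

**Proof.** Put $\alpha=(t+1)/2$ and $\beta=(t-1)/2$. Then $\alpha^2+\beta^2=\|f\|^2+\|g\|^2$ and $\alpha\beta=\langle f,g\rangle$. The covariance of the residuals on the edges $(a,b)$ and $(a',b')$ is
$$
(\|f\|^2+\|g\|^2)1_{(a,b)=(a',b')}-\langle f,g\rangle(1_{a=b'}+1_{b=a'}).
$$
Hence $R_G(f,g)$ has the law of $(\alpha\xi_a-\beta\xi_b)_{(a,b)\in G}$, where the $\xi_a$ are independent standard Gaussian variables.

Condition on the variables at the final vertices of the paths. The residual is then an affine image of the remaining ones. A path with $\ell$ edges contributes the factor $\alpha^\ell$ to the determinant, and a loop contributes $\alpha-\beta=1$. A cycle of length $\ell\ge2$ contributes
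$$
\alpha^\ell-\beta^\ell\ge\alpha^{\ell-1}(\alpha-|\beta|)=\alpha^{\ell-1}\min\{1,t\}.
$$
So the determinant is at least $\alpha^{k-z}\min\{1,t\}^q$. For $t\ge\delta$, the claim follows from (2.2).

For $t<\delta$, first delete one edge from each cycle of length at least two. This leaves $j=k-q$ edges and determinant $\alpha^{k-z}$. Now apply (2.2) and the inequality $(k/j)^j\le e^k$. □

**Lemma 3.4.** *Let $\Delta$ be a nonzero polynomial with integer coefficients, of total degree at most $d$ and of degree at most two in each variable. At independent standard Gaussian variables, $\mathbb E|\Delta|^{-1/4}\le C^d$.*

**Proof.** For a standard Gaussian variable $\xi$, the expectation $\mathbb E|\xi-\zeta|^{-1/2}$ is bounded uniformly in $\zeta\in\mathbb C$. By the Cauchy–Schwarz inequality, $\mathbb E|p(\xi)|^{-1/4}\le C$ for every monic polynomial $p$ of degree one or two. We may take $C\ge1$.

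If $\Delta$ is constant, then $|\Delta|\ge1$. Otherwise choose a variable that occurs in $\Delta$, and let $\Delta_1$ be the leading coefficient with respect to it. Conditioning on the other variables gives $\mathbb E|\Delta|^{-1/4}\le C\,\mathbb E|\Delta_1|^{-1/4}$. Since $\deg\Delta_1\le d-1$, the lemma follows by induction. □

**Proof of Theorem 3.2.** Put $\Lambda=k\rho^2=N^2/k$, so that $\Lambda\ge N\ge\rho$.

A standard Gaussian $N\times n$ matrix has norm at most $\sqrt N+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$ [4, Theorem II.13]. Hence, in both models, $\|T\|\le4\sqrt N$ with probability at least $1-e^{-N/2}$.

The number of patterns of size $j$ is at most
$$
N^{2j}/j!\le e^k\Lambda^j. \tag{3.1}
$$
We treat small and large $r$ separately.

(i). $r\le7$.

Here $k\le4n$. Let $M_G$ be the $k\times2n$ matrix of the map $(f,g)\mapsto R_G(f,g)$. Each Gaussian variable occurs in at most two of its entries. Choose a square submatrix $M_0$ of largest order whose determinant $\Delta_G$ is not the zero polynomial.

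By Lemma 3.4, Markov's inequality and (3.1), with probability at least $1-2^{-k}$ we have $|\Delta_G|\ge(C\Lambda)^{-4k}$ for all $G$. Assume this and $\|T\|\le4\sqrt N$. By Proposition 1.2, we may also assume that $\ker M_G$ contains only pairs of the form $(f,f)$.

By maximality, the rows of $M_G$ used in $M_0$ span its row space. So for any $f,g$ there is a vector $x\in\mathbb R^{2n}$, supported on the columns of $M_0$, with
$$
M_Gx=R_G(f,g),\qquad\|x\|\le\|M_0^{-1}\|\,\|R_G(f,g)\| .
$$
Since $(f,g)-x\in\ker M_G$, we get $\|f-g\|\le\sqrt2\|x\|$. Also $\|M_0\|\le6\sqrt N$, so $\|M_0^{-1}\|\le(6\sqrt N)^{2n}/|\Delta_G|$. Therefore $\kappa_k(\Phi)\le(C\Lambda)^{18n}$, which suffices because $r\le7$.

(ii). $r\ge8$.

Let $0<\delta\le1/\Lambda$. Call a pattern $G$ of size $k$ *bad* if $\|T\|\le4\sqrt N$ and $\|R_G(f,g)\|\le\delta\sqrt k$ for some $f,g$ with $\|f-g\|=1$. Let $z$ and $q$ be as in Lemma 3.3, and put $w=\max\{n,q\}\le k/2$. We claim that
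$$
P(G\text{ is bad})\le C^k\rho^n\delta^{\,k-n-w-1}. \tag{3.2}
$$

Write $h=f-g$ and $v=f+g$, and put $\eta=\delta/(8\sqrt\rho)$. Take maximal $\eta$-separated subsets of the unit sphere and of $\mathbb R^n$ as nets for $h$ and $v$. Each has at most $(3\tau/\eta)^n$ points of norm at most $\tau$, for $\tau\ge\eta$.

If $\|T\|\le4\sqrt N$, moving $h$ and $v$ to nearest net points changes the residual by at most $2\eta\|T\|\le\delta\sqrt k$. So a bad pattern has residual norm at most $2\delta\sqrt k$ at some pair of net points.

Suppose first that $z\ge k-n$. For each cycle with vertex set $B$, form $|B|^{-1/2}\sum_{b\in B}\langle h,\varphi_b\rangle$. By (2.1), the vector of these $z$ numbers has norm at most $\|R_G(f,g)\|$. It does not depend on $v$, and for a fixed unit vector $h$ it is standard Gaussian. By (2.2) and a union bound over $h$,
$$
P(G\text{ is bad})\le(3/\eta)^nC^k\delta^z\le C^k\rho^{n/2}\delta^{k-2n}.
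$$
This implies (3.2).

Suppose next that $k-z\ge n+1$. Put $\tau_i=2^i\delta$. Divide the net points $v$ into the ball $\|v\|\le\tau_0$ and the shells $\tau_i/2<\|v\|\le\tau_i$ for $i\ge1$. The $i$-th part contains at most $(C\rho\tau_i/\delta^2)^n$ pairs $(v,h)$. By Lemma 3.3,
$$
P(G\text{ is bad})\le C^k\rho^n\delta^{k-2n}\Big(\sum_{\tau_i<1}\tau_i^{\,n-q}+\sum_{\tau_i\ge1}\tau_i^{-1}\Big).
$$
The first sum has at most $1/\delta$ terms, each at most $\delta^{n-w}$. The second sum is at most $2$. This proves (3.2).

A pattern with a given value of $q$ arises from a pattern of size $k-q$ by closing some of its paths into cycles. By (3.1), there are at most $(2e)^k\Lambda^{k-q}$ such patterns.

Put $d_q=k-n-w-1$. Then $k-q\le d_q+2n+1$ and $d_q\ge r/2-2\ge r/4$. So the probability that some pattern is bad is at most
$$
\sum_{0\le q\le k/2}C^k\Lambda^{3n+1}(\Lambda\delta)^{d_q}\le C_1^k\Lambda^{4n}(\Lambda\delta)^{r/4}
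$$
for an absolute constant $C_1\ge1$.

The choice $\delta=(2C_1)^{-4k/r}\Lambda^{-1-16n/r}$ makes the right side equal to $2^{-k}$. If no pattern is bad and $\|T\|\le4\sqrt N$, then
$$
\kappa_k(\Phi)\le4\sqrt\rho/\delta\le\sqrt\rho\,(C\Lambda)^{1+16n/r},
$$
where we used $k/r\le1+2n/r$. □

### 3.2. Self-located robust frames with repeated vectors

For fixed $n$ and $\rho$, the bound in Theorem 3.2 eventually grows with $k$. Repeating the vectors of a smaller frame removes this growth.

**Lemma 3.5.** *Let $\Phi$ be formed by listing each vector of a frame $\Psi$ at most $\mu$ times. If $\lambda_{k_0}(\Psi)>0$ and $k\ge2\mu k_0$, then $\Phi$ is a frame and $\kappa_k(\Phi)\le\kappa_{k_0}(\Psi)$.*

**Proof.** A pattern of size $k$ for $\Phi$ defines a bipartite multigraph on two copies of the index set of $\Psi$. It has $k$ edges and degrees at most $\mu$. By König's edge coloring theorem, any subgraph with at least $\mu k_0$ edges contains a matching of size $k_0$. We can therefore remove $\mu$ such matchings one after another.

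Each matching is a pattern for $\Psi$, so $\lambda_k(\Phi)\ge\sqrt\mu\,\lambda_{k_0}(\Psi)>0$. In particular, $\Phi$ spans $\mathbb R^n$. The norm of the analysis operator increases by a factor of at most $\sqrt\mu$. □

It remains to combine the estimates.

**Proof of Theorem 3.1.** (i). The lower bound is Theorem 2.2. For the upper bound, put $k_0=\lceil4n\log(n\rho)\rceil$. If $k\le2k_0$, Theorem 3.2 gives the bound directly.

If $k>2k_0$, let $\mu=\lfloor k/(2k_0)\rfloor$ and $N_0=\lceil N/\mu\rceil$. Then
$$
1\le N_0/k_0\le5\rho,\qquad k_0-2n+2\ge2n\log(n\rho).
$$
By Theorem 3.2, there is a frame $\Psi$ of $N_0$ vectors with
$$
\kappa_{k_0}(\Psi)\le\sqrt{5\rho}\,(Ck_0\rho^2)^{1+C/\log(n\rho)}\le Cn\rho^{5/2}\log(n\rho).
$$
List each vector of $\Psi$ at most $\mu$ times to get $N$ vectors, and apply Lemma 3.5.

(ii). The upper bound follows from (i), since $k/r\ge1+n/r$.

For the lower bound, note that $m\ge N/2\ge\rho n/2$. Put $c'=\min\{1/3,c_0/2\}$ and $s=\lfloor c'n/(r\log n)\rfloor$. Then $s\le(n-1)/(2r)$.

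If $s\ge1$, then $k\le3n$ and $s\ge c'k/(6r\log n)$. Moreover, $c_0m/(rs\log(2s))\ge\rho$. Theorem 2.4 gives $\kappa^*\ge\rho^{s/2}$, as required.

If $s=0$, then $k/r\le C\log n$, and the bound $\kappa^*\ge\sqrt\rho$ suffices.

(iii). The upper bound follows from (ii), because $\log n\le\theta^{-1}\log\rho$.

For the lower bound, put $s=\lfloor(n-1)/(2r)\rfloor$. Choose $\rho_\theta$ such that $c_0\theta\rho/\log\rho\ge\sqrt\rho$ for all $\rho\ge\rho_\theta$.

If $s\ge1$ and $\rho\ge\rho_\theta$, then $s\ge k/(18r)$, and Theorem 2.4 gives
$$
\kappa^*\ge(c_0\rho/\log n)^{s/2}\ge\rho^{s/4}\ge\rho^{k/(72r)}.
$$

If $s=0$, then $k/r\le5$. If $\rho<\rho_\theta$, then $k/r\le2n\le2\rho_\theta^{1/\theta}$. In both cases $k/r$ is bounded in terms of $\theta$, and $\kappa^*\ge\sqrt\rho$ gives the claim. □
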